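# Learning Permutations with Few Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the on-line learning of permutations of $n$ elements when the learner may change its permutation only $S$ times in $T$ trials. Losses are given by matrices in $[0,1]^{n\times n}$ that are fixed in advance. We show that the minimax expected regret is $n\sqrt T+nT/S$, up to factors polylogarithmic in $nT$. Thus about $\sqrt T$ switches suffice for optimal regret. We also show that, for long horizons, two standard approaches need about $\sqrt n$ times as many. One is the PermELearn algorithm of Helmbold and Warmuth with a fixed learning rate, however its weight matrices are decomposed. The other is any algorithm whose prediction has a distribution determined by the time and the cumulative loss matrix. The upper bound rests on a new entropy for doubly stochastic matrices, defined by minimizing over hierarchical partitions of the rows and columns. It uses the minimax theorem and does not provide an efficient algorithm.

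**Keywords:** permutations, on-line learning, switching costs, doubly stochastic matrices, relative entropy, lower bounds

## 1. Introduction

An assignment of workers to tasks is usually costly to change once it is in use. In this paper we ask how rarely an on-line algorithm can change its permutation while remaining competitive with the best permutation in hindsight.

We use the model of Helmbold and Warmuth (2009), in which each trial has a loss matrix $L\in[0,1]^{n\times n}$ and a permutation $\Pi$ loses $\sum_iL_{i,\Pi(i)}$. Their algorithm PermELearn has regret $O(n\sqrt{T\ln n})$ over $T$ trials, and they show that this order is optimal. However, PermELearn draws a fresh permutation in every trial. In their example of an airline assigning airplanes to routes, the whole fleet may be reassigned every day. Their discussion of the List Update Problem points out that the loss matrix does not account for rearrangement costs.

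We show that almost all of this rearrangement can be avoided. Theorem 8 gives an algorithm that never makes more than $S$ switches and, on every fixed sequence of losses, has expected regret at most

$$
n\sqrt{\frac{T\ln n}{2}}+O\!\left(\frac{nT}{S}\ln^8(nT)\right).\tag{1}
$$

The first term is asymptotically optimal, including its constant, even with unlimited switching (Helmbold and Warmuth, 2009, Section 7, letting $T$ and then $n$ grow). The second is optimal up to the logarithms (Theorem 10). As a consequence, if each rearrangement costs at most $n$, then the regret plus the total rearrangement cost can be held to

$$
O\big(n\sqrt T\,\ln^4(nT)\big).\tag{2}
$$

One might hope to obtain (1) by choosing PermELearn's decompositions carefully and coupling its successive predictions. We construct a loss sequence that rules this out (Theorem 11). For every fixed learning rate, regret $R$ forces

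$$
\Omega\big(\min\{T,\;n^{3/2}T/R\}\big)\tag{3}
$$

switches, provided $R$ is below a small multiple of $nT/\ln(nT)$.

Several earlier algorithms were designed to switch rarely. They include Follow the Lazy Leader (Kalai and Vempala, 2005), the Shrinking Dartboard (Geulen et al., 2010), and prediction by random-walk perturbation (Devroye et al., 2013). In each of them, the distribution of the prediction depends only on the time and the cumulative loss. Theorem 12 proves (3) for every algorithm with this property, when $n$ is large and $R$ is below a small multiple of $\sqrt n\,T$. If each switch costs $n$ and $T\ge n^{3/2}$, then all these algorithms, like PermELearn, pay $\Omega(n^{5/4}\sqrt T)$ in place of (2).

For ordinary experts, Altschuler and Talwar (2018) determined the tradeoff between regret and switches, and they also treated combinatorial action sets. Using one expert per permutation gives regret $O(n^{3/2}\sqrt{T\ln n}+n^2T\ln n/S)$. Running PermELearn on $S$ batches gives $O(nT\sqrt{\ln n/S})$. The bounds of Sherman and Koren (2021) and Agarwal et al. (2023) for lazy convex optimization carry polynomial factors in the dimension. We know of no earlier bound for permutations that is nearly linear in both $n$ and $T/S$.

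Our proof of (1) passes to a Bayesian problem, where the posterior mean of the best permutation is a martingale of doubly stochastic matrices. This step is standard (Abernethy et al., 2009; Bubeck et al., 2015; Russo and Van Roy, 2016). The main work is to show that every such martingale can be followed, in expectation, by a permutation that rarely changes. We clip the large relative changes of the martingale and repair the row and column sums with a flow. The repair uses a hierarchy of well-connected clusters, an idea from oblivious routing (Räcke, 2002; see also Goranci et al., 2021). The new ingredient is a concave potential whose minimizer is such a hierarchy, so that one measure of progress pays for all the repairs as the hierarchy changes.

Sections 2 and 3 give the notation and the protocol. Section 4 describes the algorithm for the Bayesian problem and Section 5 analyzes it. Section 6 contains the three lower bounds, and Section 7 lists open problems. A lemma about short flows is proven in Appendix A.

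## 2. Notation

Throughout, $n,T\ge2$ and $\Lambda=\ln(nT)$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We identify permutations with their matrices, and write $\mathbf 1$ for the all-ones matrix, $A\bullet B=\sum_{i,j}A_{i,j}B_{i,j}$, and $\|A\|_1=\sum_{i,j}|A_{i,j}|$. The set of doubly stochastic matrices is $\mathcal B$, and $\mathcal B_+$ is the subset whose entries are all at least $1/(nT)$.

The relative entropy between scalars is $\Delta(v,u)=v\ln(v/u)+u-v$. For vectors and matrices it is summed over the entries.

We regard the rows and columns as the $N=2n$ *vertices* of a bipartite graph whose edges are the *cells* $e=(i,j)$. A real matrix $x$ is then a flow that sends $x_e$ from row $i$ to column $j$. Its net inflow at vertex $v$ is $\partial x(v)$, and $x$ is a *circulation* if $\partial x=0$. The difference of two doubly stochastic matrices is a circulation.

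For disjoint vertex sets $A$ and $A'$, let $U(A,A')$ be the sum of $U_e$ over the cells with one end in each set. A function on vertices or on cells is extended to sets by summation.

## 3. On-line Protocol

Nature fixes $L^1,\dots,L^T\in[0,1]^{n\times n}$, knowing the algorithm but not its random choices. The algorithm knows $T$. In trial $t$:

- The algorithm chooses a permutation $\widehat\Pi^t$. It makes a *switch* if $t>1$ and $\widehat\Pi^t\ne\widehat\Pi^{t-1}$.
- It receives $L^t$ and loses $\widehat\Pi^t\bullet L^t$.

The *regret* is $\mathbb E\sum_t\widehat\Pi^t\bullet L^t-\min_\Pi\sum_t\Pi\bullet L^t$. An algorithm has *budget* $S$ if it never makes more than $S$ switches. Our upper bound respects a budget, while our lower bounds apply even to the expected number of switches.

**Lemma 1** *Suppose that for every finitely supported distribution over loss sequences, some algorithm with budget $S$ has average regret at most $R$. Then a single algorithm with budget $S$ has regret at most $R+1$ on every sequence.*

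**Proof** First restrict the losses to multiples of $1/(nT)$. There are then finitely many sequences and finitely many deterministic algorithms with budget $S$. By the minimax theorem, some mixture of these algorithms has regret at most $R$ on every restricted sequence. On a general sequence, run this mixture with the losses rounded down. Rounding lowers the total loss of any sequence of permutations by an amount in $[0,1]$. ∎

## 4. The Tracking Algorithm

Fix a finitely supported distribution over loss sequences, and let $\Pi^*$ be a best permutation for the random sequence. For each *time* $s=0,\dots,T$ put

$$
M^s=\mathbb E[\Pi^*\mid L^1,\dots,L^s],\qquad U^s=\Big(1-\frac1T\Big)M^s+\frac1{nT}\mathbf 1 .
$$

Both sequences are martingales, and $U^s\in\mathcal B_+$. We want the prediction made at time $s$, namely $\widehat\Pi^{s+1}$, to have expectation close to $U^s$.

Suppose we hold a random permutation with mean $U$, and with probability $p$ we replace it by one with mean $Y$. The new mean is $(1-p)U+pY$. By Birkhoff's Theorem, any $Y\in\mathcal B$ is available. The smallest error with which we can reach a target $V$ is therefore

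$$
\rho_p(U,V)=\min_{Y\in\mathcal B}\big\|(1-p)U+pY-V\big\|_1 .\tag{4}
$$

The best $Y$ usually lies far beyond $V$, so that a rare large correction has the effect of a certain small one.

We arrange these corrections in a binary tree over time, as is done for private counters by Dwork et al. (2010). Divide time into *epochs* $[aB,(a+1)B)$ of length $B=2^m$. A time $s$ that is not a multiple of $B$ has *rank* $i$ if $2^i$ is the largest power of two dividing it. Its *parent* is $s'=s-2^i$. Its descendants, including itself, form the interval $[s,s+2^i)$. Each epoch has $1/p_i$ times of rank $i$, where $p_i=2^{i+1}/B$ and $0\le i<m$.

> **Algorithm 1** Tracking
>
> In each epoch, mark the first time. Independently for each rank, also mark one uniformly random time of that rank.
>
> At time $s=0,\dots,T-1$:
>
> 1. If $s$ begins an epoch, predict with a fresh permutation of mean $U^s$.
> 2. If $s$ is a marked time of rank $i$, predict with a fresh permutation of mean $Y^s$, where $Y^s$ attains $\rho_{p_i}(U^{s'},U^s)$.
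> 3. Otherwise repeat the prediction made at time $s'$.

On a history of probability zero the algorithm stops switching. Let $X^s$ be the expectation of $\widehat\Pi^{s+1}$ given the loss sequence.

**Lemma 2** *Algorithm 1 makes at most $(2m+1)\lceil T/B\rceil$ switches, and*

$$
\sum_{s=0}^{T-1}\|X^s-U^s\|_1\le\sum_{i=0}^{m-1}2^i\sum_{s<T\text{ of rank }i}\rho_{p_i}(U^{s'},U^s).
$$

**Proof** Each prediction is the permutation drawn at the nearest marked ancestor. It can change only at the start of an epoch, or on entering or leaving the interval of descendants of one of the epoch's other $m$ marked times. This gives the first claim.

At the start of an epoch $X^s=U^s$. If $s$ has rank $i$, then its mark is independent of the marks of its proper ancestors, so $X^s=(1-p_i)X^{s'}+p_iY^s$. Hence

$$
\|X^s-U^s\|_1\le\|X^{s'}-U^{s'}\|_1+\rho_{p_i}(U^{s'},U^s).
$$

When this recursion is unrolled, the term for $s$ appears once for each of its at most $2^i$ descendants. ∎

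## 5. Bounds for the Tracking Algorithm

We will show that along any martingale in $\mathcal B_+$, the errors $\rho_p$ have expected sum $O(n\Lambda^6/p)$. As in the analysis of PermELearn, we prove a one-step progress bound and then sum it.

### 5.1 Where the Ordinary Entropy Falls Short

If $|V_e-U_e|\le pU_e$ for every cell, then $\rho_p(U,V)=0$. This suggests clipping $V-U$. The amount removed is controlled by the relative entropy, since for $u,v>0$ and $0<q\le1$,

$$
\big(|v-u|-qu\big)_+\le\frac4q\,\Delta(v,u).\tag{5}
$$

Indeed, Taylor's theorem gives $\Delta(v,u)\ge(v-u)^2/(2\max\{u,v\})$, and if $|v-u|>qu$ then $\max\{u,v\}\le2|v-u|/q$.

The difficulty is that the clipped matrix is not a circulation. Repairing it after one cell is clipped may require changes along a path of $\Omega(n)$ cells. Such a cell should count for more in the entropy. Which cells these are depends on the current matrix, so we let the potential select them.

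### 5.2 A Hierarchical Entropy

Let $J=\lceil\log_2N\rceil$. A *hierarchy* $\mathcal P$ is a sequence $P_0,\dots,P_J$ of partitions of the vertices into *clusters*, where $P_0$ consists of singletons and each $P_{j-1}$ refines $P_j$. Let $E_j$ be the set of cells whose ends lie in different clusters of $P_j$. Thus $E_0$ contains every cell and $E_0\supseteq\dots\supseteq E_J$.

Given $U\in\mathcal B_+$, define the vertex weights

$$
\nu_j(v)=\sum_{e\in E_j,\ e\ni v}U_e\quad(0\le j\le J),\qquad \mu_j(v)=1+2^j\nu_{j-1}(v)\quad(1\le j\le J).
$$

Then $0\le\nu_j\le\nu_{j-1}\le1$ and $1\le\mu_j\le2N$. For positive weights $\mu$ and a vertex set $C$, let

$$
H(\mu,C)=\sum_{v\in C}\mu(v)\ln\frac{\mu(C)}{\mu(v)}.
$$

This function is concave in $\mu$, because $a\ln(a/b)$ is jointly convex. Its derivative with respect to $\mu(v)$ is $\ln(\mu(C)/\mu(v))$. If $C$ is split into parts $A$ and $A'$ of weights $a$ and $a'$, then

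$$
H(\mu,C)-H(\mu,A)-H(\mu,A')=a\ln\frac{a+a'}a+a'\ln\frac{a+a'}{a'}\ge\min\{a,a'\}.\tag{6}
$$

Our measure of progress is $F(U)=\min_{\mathcal P}F_{\mathcal P}(U)$, where

$$
F_{\mathcal P}(U)=\sum_{j=0}^J2^j\sum_{e\in E_j}U_e\ln\frac1{U_e}\;+\;\sum_{j=1}^J\sum_{C\in P_j}H(\mu_j,C).\tag{7}
$$

The term $j=0$ is the ordinary entropy that underlies PermELearn. The rest of the first sum charges for separating vertices, while the second sum rewards it. Similar logarithmic accounting is used in expander decompositions (Kannan et al., 2004). We call a minimizing hierarchy *optimal for $U$*.

**Lemma 3** *On $\mathcal B_+$ we have $0\le F\le O(n\Lambda^2)$. If $V$ is a random matrix in $\mathcal B_+$ with mean $U$, and the sets $E_j$ come from a hierarchy optimal for $U$, then*

$$
F(U)-\mathbb EF(V)\ \ge\ \mathbb E\sum_{j=0}^J2^j\sum_{e\in E_j}\Delta(V_e,U_e).
$$

**Proof** Every term of (7) is non-negative. If each of $P_1,\dots,P_J$ has a single cluster, then $\mu_1=3$ and $\mu_j=1$ for $j\ge2$. This shows that $F\le n\ln n+(J+2)N\ln N$.

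Let $\mathcal P$ be optimal for $U$. Then $F(U)-\mathbb EF(V)\ge F_{\mathcal P}(U)-\mathbb EF_{\mathcal P}(V)$. For fixed $\mathcal P$ the weights $\mu_j$ are affine in the matrix, so the second sum in (7) is concave and contributes a non-negative amount. For the first sum, use $U_e\ln(1/U_e)-\mathbb E[V_e\ln(1/V_e)]=\mathbb E\Delta(V_e,U_e)$. ∎

The clusters of an optimal hierarchy have no weak cuts.

**Lemma 4** *Let $\mathcal P$ be optimal for $U\in\mathcal B_+$, and put $\Gamma=26\Lambda$. If $j\ge1$ and $C\in P_j$ is split into parts $A$ and $A'$, then*

$$
\min\{|A|,|A'|\}\le2^j\Gamma\,U(A,A')\quad\text{and}\quad\min\{\nu_{j-1}(A),\nu_{j-1}(A')\}\le\Gamma\,U(A,A').
$$

**Proof** Let $w=U(A,A')$. Form a new hierarchy by replacing each cluster of $P_1,\dots,P_j$ contained in $C$ with its non-empty intersections with $A$ and $A'$. The sets $E_i$ with $i>j$ do not change. Each $E_i$ with $i\le j$ gains only cells between $A$ and $A'$. Since $\ln(1/U_e)\le\Lambda$, the first sum in (7) grows by at most $2^{j+1}\Lambda w$.

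We change the second sum in two steps. First split the clusters while keeping the old weights. By (6), the sum falls by at least $\min\{\mu_j(A),\mu_j(A')\}$.

Next raise the weights to their new values. Only the $\mu_i$ with $i\le j+1$ change, and the total increase of $\mu_i$ over all vertices is at most $2^i\cdot2w$. These increases add up to at most $2^{j+3}w$. All weights stay in $[1,2N]$, so each partial derivative of $H$ is at most $\ln(2N^2)\le3\Lambda$. This step therefore adds at most $24\cdot2^j\Lambda w$.

The optimality of $\mathcal P$ now gives $\min\{\mu_j(A),\mu_j(A')\}\le2^j\Gamma w$. Both claims follow because $\mu_j(A)=|A|+2^j\nu_{j-1}(A)$, and likewise for $A'$. ∎

### 5.3 Repairing the Clipped Matrix

The second inequality of Lemma 4 will let us route the repairs, and the first will keep the routes short. We use the following fact, proven in Appendix A.

**Lemma 5** *Let $U\in\mathcal B_+$, $\lambda\ge1$ and $\kappa>0$. Let $z$ be a function on a vertex set $C$ with $z(C)=0$. Suppose that every split of $C$ into $A$ and $A'$ satisfies*

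$$
\min\{|A|,|A'|\}\le\lambda\,U(A,A')\quad\text{and}\quad|z(A)|\le\kappa\,U(A,A').
$$

*Then there is a flow $x$ on the cells inside $C$ with $\partial x=z$, with $|x_e|\le2\kappa U_e$ for all $e$, and with $\|x\|_1\le5\lambda\ln N\,\|z\|_1$.*

**Lemma 6** *Let $\mathcal P$ be optimal for $U\in\mathcal B_+$. Let $f$ be a circulation, let $q>0$, and define the excess $b_e=(|f_e|-qU_e)_+$. Then there is a circulation $g$ such that*

$$
|g_e|\le(1+4J\Gamma)\,qU_e\ \text{ for all }e,\qquad\|f-g\|_1\le O(\Lambda^2)\sum_{j=0}^J2^j\,b(E_j).
$$

**Proof** We first remove the excess on $E_J$. A cell with positive excess lies on a simple cycle that follows the direction of the flow $f$. Reduce the flow around this cycle until that excess vanishes or some cell of the cycle carries no flow, and repeat. No $|f_e|$ increases, so the process ends and no excess grows. Each cycle has at most $N\le2^J$ cells, so $f$ moves by at most $2^Jb(E_J)$ in norm. We may therefore assume that $b(E_J)=0$.

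Let $f^\circ$ be obtained by clipping each $f_e$ to $[-qU_e,qU_e]$, and put

$$
d=\partial f^\circ=-\partial(f-f^\circ).
$$

Let $C\in P_j$. The first expression for $d$ gives $|d(C)|\le q\nu_j(C)$. The second shows that $|d(C)|$ is at most the total excess of the cells with exactly one end in $C$.

Spread this imbalance over the boundary of $C$ by setting

$$
d_j(v)=d(C)\,\frac{\nu_j(v)}{\nu_j(C)}\qquad(v\in C\in P_j),
$$

with $d_j(v)=0$ when $\nu_j(C)=0$. Then $d_j(C)=d(C)$, and

$$
d_0=d,\qquad d_J=0,\qquad|d_j(v)|\le q\nu_j(v),\qquad\|d_j\|_1\le2b(E_j).
$$

For $1\le j\le J$ let $z_j=d_{j-1}-d_j$. Since the partitions are nested, $z_j$ sums to zero on each $C\in P_j$. Also $|z_j(v)|\le2q\nu_{j-1}(v)$ and $\|z_j\|_1\le4b(E_{j-1})$. For any split of $C$ into $A$ and $A'$, Lemma 4 gives

$$
|z_j(A)|=|z_j(A')|\le2q\min\{\nu_{j-1}(A),\nu_{j-1}(A')\}\le2q\Gamma\,U(A,A').
$$

Apply Lemma 5 in every cluster of $P_j$, with $\lambda=2^j\Gamma$ and $\kappa=2q\Gamma$. The clusters are disjoint, so the resulting flows add up to a flow $x^j$ with

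$$
\partial x^j=z_j,\qquad|x^j_e|\le4q\Gamma U_e,\qquad\|x^j\|_1\le40\,\Gamma\ln N\cdot2^{j-1}b(E_{j-1}).
$$

Take $g=f^\circ-\sum_{j=1}^Jx^j$. Then $\partial g=d-(d_0-d_J)=0$, and the bound on $|g_e|$ follows by summing. Finally, $\|f-g\|_1\le b(E_0)+\sum_j\|x^j\|_1$. ∎

We can now prove the one-step progress bound.

**Lemma 7** *If $V$ is a random matrix in $\mathcal B_+$ with mean $U$, and $0<p\le1$, then*

$$
\mathbb E\,\rho_p(U,V)\le\frac{O(\Lambda^4)}p\,\big(F(U)-\mathbb EF(V)\big).
$$

**Proof** Apply Lemma 6 to $f=V-U$ with $q=p/(1+4J\Gamma)$. The circulation $g$ satisfies $|g_e|\le pU_e$, so $Y=U+g/p$ is doubly stochastic. Moreover $(1-p)U+pY-V=g-f$. Using (5),

$$
\rho_p(U,V)\le\|f-g\|_1\le\frac{O(\Lambda^2)}q\sum_{j=0}^J2^j\sum_{e\in E_j}\Delta(V_e,U_e).
$$

Now $1/q=O(\Lambda^2)/p$. Take expectations and apply Lemma 3. ∎

### 5.4 The Regret Bound

**Theorem 8** *For all $n,T\ge2$ and $1\le S\le T$, there is an algorithm with budget $S$ whose regret on every fixed sequence of $T$ loss matrices in $[0,1]^{n\times n}$ is at most*

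$$
n\sqrt{\frac{T\ln n}2}+O\!\left(\frac{nT}S\,\Lambda^8\right).
$$

**Proof** Let $m_0=\lceil\log_2T\rceil$. If $S<2(2m_0+1)$, then the claim follows from the regret bound $nT$ for a constant prediction. Otherwise let $B=2^m$ be the least power of two that is at least $2(2m_0+1)T/S$. Then $m\le m_0$, $B<2T$ and $B=O(\Lambda T/S)$. By Lemma 2, Algorithm 1 makes at most $(2m_0+1)\cdot2T/B\le S$ switches. By Lemma 1 it suffices to bound its average regret.

Since $\mathbb E[\Pi^*\bullet L^t]=\mathbb E[M^t\bullet L^t]$, the average regret is $\mathbb E\sum_t(X^{t-1}-M^t)\bullet L^t$. This is at most

$$
\mathbb E\sum_{s<T}\|X^s-U^s\|_1+\mathbb E\sum_{s<T}\|U^s-M^s\|_1+\frac12\,\mathbb E\sum_{t=1}^T\|M^t-M^{t-1}\|_1.\tag{8}
$$

The factor $\frac12$ is valid because the entries of $M^t-M^{t-1}$ sum to zero and the losses lie in $[0,1]$.

Consider the first term. For a fixed rank $i$ the intervals $[s',s]$ are disjoint. By Lemma 3, $\mathbb EF(U^s)$ is non-increasing in $s$ and stays between $0$ and $O(n\Lambda^2)$. Applying Lemma 7 conditionally on the first $s'$ trials, and summing, gives

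$$
\sum_{s<T\text{ of rank }i}\mathbb E\,\rho_{p_i}(U^{s'},U^s)\le\frac{O(n\Lambda^6)}{p_i}.
$$

Since $2^i/p_i=B/2$, Lemma 2 bounds the first term of (8) by $O(mBn\Lambda^6)=O(n\Lambda^8T/S)$.

The second term of (8) is at most $2n$.

For the third term, let $M^t_r$ denote row $r$ of $M^t$. The quantity $\mathbb E\Delta(M^t_r,M^{t-1}_r)$ is the expected decrease in the entropy of that row, so its sum over $t$ is at most $\ln n$. The inequalities of Pinsker and Cauchy–Schwarz bound the third term by

$$
\sum_{r,t}\mathbb E\sqrt{\Delta(M^t_r,M^{t-1}_r)/2}\le\sqrt{nT\cdot\frac{n\ln n}2}.
$$

Adding the three bounds proves the theorem. ∎

For example, if $S=\lceil\sqrt T\Lambda^8\rceil\le T$, then the regret is $(1+O(1/\sqrt{\ln n}))\,n\sqrt{(T/2)\ln n}$.

**Corollary 9** *Suppose each switch costs at most $n$. There is an algorithm whose regret plus total switching cost is $O(n\sqrt T\Lambda^4)$ on every fixed loss sequence.*

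**Proof** Use $S=\lceil\sqrt T\Lambda^4\rceil$ if this is at most $T$, and a constant prediction otherwise. ∎

This covers a charge of one per reassigned element. It also covers a charge of $1/(n-1)$ per adjacent transposition, which is the scale on which Helmbold and Warmuth express list costs.

## 6. Lower Bounds

We first show that the tradeoff in Theorem 8 is optimal up to logarithms. We then show that two standard approaches miss it by a factor of about $\sqrt n$. We use the fact that a sum of $q$ independent uniform signs has expected absolute value at least $\sqrt{q/2}$ (Szarek, 1976).

### 6.1 Arbitrary Algorithms

The following is the known lower bound for two experts (Geulen et al., 2010; Altschuler and Talwar, 2018), transferred to permutations by the reduction of Helmbold and Warmuth. We include the short proof.

**Theorem 10** *Let $S\ge1$ be an integer. An algorithm that makes at most $S$ switches in expectation on every sequence has regret at least $\max\{n\sqrt{T/8},\ nT/(64S)\}$ on some sequence.*

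**Proof** Take permutations $\Pi^1$ and $\Pi^2$ with no common cell. Form $q\le T$ blocks of $k=\lfloor T/q\rfloor$ trials, and give the remaining trials zero loss. Throughout a block use $L=\frac12(\mathbf 1+\sigma(\Pi^1-\Pi^2))$, where $\sigma$ is a fresh uniform sign.

Measure gains relative to a loss of $n/2$ in each trial of a block. The better of $\Pi^1$ and $\Pi^2$ has expected gain at least $nk\sqrt{q/8}$. Keeping the first prediction of a block throughout that block has expected gain zero, and switching inside the block adds at most $nk$.

With $q=T$ there are no switches inside blocks, which gives the bound $n\sqrt{T/8}$. This already exceeds $nT/(64S)$ if $32S^2>T$. Otherwise take $q=32S^2$. The regret is then at least $nk(2S-S)\ge nT/(64S)$. ∎

### 6.2 PermELearn

We use two facts from Sections 5.2 and 5.5 of Helmbold and Warmuth (2009).

- With uniform initial weights and learning rate $\eta$, the weight matrix $W^t$ is the Sinkhorn balancing of the matrix with entries $\exp(-\eta\sum_{s\le t}L^s_e)$. Rescaling rows and columns by positive factors does not change the balanced matrix.
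- If $\widetilde A$ is the balancing of a positive matrix $A$, then $\Delta(W,\widetilde A)\le\Delta(W,A)$ for every $W\in\mathcal B$.

An *implementation* of PermELearn is any algorithm with $\mathbb E\widehat\Pi^{t+1}=W^t$ for all $t$. Its decompositions and couplings may depend on the entire history.

Our example makes one entry of $W^t$ move at a rate of order $\eta\sqrt n$. It is a doubly stochastic version of the graph that Christiano et al. (2011) used to exhibit congestion in electrical flows.

**Theorem 11** *There is a constant $c>0$ with the following property. Suppose PermELearn, with uniform initial weights and a fixed $\eta>0$, has worst-case regret $R\le cnT/\Lambda$. Then there is a sequence on which every implementation makes $\Omega(\min\{T,n^{3/2}T/R\})$ switches in expectation.*

**Proof** On the constant sequence $\mathbf 1-I$, the identity has no loss and $W^t_{i,i}=1/(1+(n-1)e^{-\eta t})$. The algorithm loses at least $n/4$ in trial $t+1$ whenever $t\le1/\eta$. Thus $R\ge\frac n4\min\{T,1/\eta\}$, and for small $c$,

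$$
1/\eta\le4R/n\le4cT/\Lambda.\tag{9}
$$

Theorem 10 also shows that $T\ge1/(8c^2)$.

Let $k=\lfloor\sqrt{n/2}\rfloor$. Choose disjoint groups of rows $I_0,\dots,I_k$ and of columns $K_0,\dots,K_k$. Their sizes are $|I_0|=|K_0|=1$, $|I_k|=|K_1|=k$, and $2k$ for all other groups. For $0<a<1$, define $W(a)$ by spreading the following totals uniformly over blocks.

| Block | Total weight |
|---|---|
| $I_0\times K_0$ | $1-a$ |
| $I_i\times K_i$ for $1\le i\le k$ | $k-a$ |
| $I_0\times K_1$ and $I_k\times K_0$ | $a$ each |
| $I_i\times K_{i+1}$ for $1\le i<k$ | $k+a$ |

Match the unused rows and columns with entries equal to one. Then $W(a)$ is doubly stochastic.

The listed blocks form a single cycle on the groups, alternating between the $k+1$ *diagonal* blocks $I_i\times K_i$ and the $k+1$ others. Two positive block-constant matrices on this cycle differ by a row and column scaling exactly when their alternating products around the cycle agree. Up to an additive constant, the logarithm of this product for $W(a)$ is

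$$
\psi(a)=\ln\frac{a^2(k+a)^{k-1}}{(1-a)(k-a)^k},\qquad\text{and}\qquad0<\psi'(a)\le13\ \text{ for }\tfrac12\le a\le\tfrac34 .
$$

Put $\delta=\min\{1/4,\eta k/13\}$. Let $L$ equal $\beta$ on the diagonal blocks and zero elsewhere, where

$$
\eta\beta(k+1)=\psi(\tfrac12+\delta)-\psi(\tfrac12)\le13\delta .
$$

Then $0\le\beta\le1$, and the matrix with entries $W(\frac12)_e\exp(-\eta L_e)$ can be rescaled to $W(\frac12+\delta)$. The absolute log-ratios of these two matrices, summed over the blocks of the cycle, total at most $26\delta<7$. So all the scaling factors can be taken in $[e^{-7},e^7]$.

Let $\zeta=e^{-14}(\delta/(4n))^2$, and let $A$ be $W(\frac12)$ with its zeros replaced by $\zeta$. By (9), $\ln(1/\zeta)=O(\Lambda)$, and $t_0=\lceil\ln(1/\zeta)/\eta\rceil$ is at most $T/2$ when $c$ is small. In each of the first $t_0$ trials use the losses $\ln(1/A_e)/(\eta t_0)$, which lie in $[0,1]$. Afterwards alternate between $L$ and $\mathbf 1-L$.

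The weight matrix then alternates between the balancings of two matrices. After rescaling, these agree with $W(\frac12)$ and $W(\frac12+\delta)$ respectively on their common support, and are at most $e^{14}\zeta$ elsewhere. In each case the relative entropy from $W(\cdot)$ to the balanced matrix is therefore at most $n^2e^{14}\zeta=(\delta/4)^2$. By Pinsker's inequality, corresponding entries differ by at most $\delta/4$.

Hence the probability of using the cell $I_0\times K_0$ changes by at least $\delta/2$ from each trial to the next. The probability of a switch is at least as large. The expected number of switches is at least $(T/2-1)\delta/2$, and (9) gives $\delta=\Omega(\min\{1,n^{3/2}/R\})$. ∎

### 6.3 Algorithms Based on the Cumulative Loss

Call an algorithm *cumulative* if the distribution of $\widehat\Pi^{t+1}$ depends on the loss sequence only through $L^1+\dots+L^t$. The distribution may also depend on $t$ and $T$, and the predictions of different trials may be coupled in any way. Hedge, Follow the Perturbed Leader with data-independent noise, and the three rarely switching algorithms named in the introduction are all cumulative.

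The proof below is a correlation argument in the spirit of fingerprinting lower bounds (Bun et al., 2014). It exploits the fact that a cumulative algorithm ignores the direction from which the current total was reached.

**Theorem 12** *There are constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and a cumulative algorithm has worst-case regret $R\le c\sqrt n\,T$, then on some sequence it makes $\Omega(\min\{T,n^{3/2}T/R\})$ switches in expectation.*

**Proof** Let $d=\lfloor n/2\rfloor$. For $1\le i\le d$, let $Q^i$ be zero except for the block $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ in rows and columns $2i-1,2i$. Represent a permutation by the vector $x\in[-1,1]^d$ with $x_i=\frac12Q^i\bullet\Pi$. Every sign vector arises this way.

We use loss matrices $\frac12(\mathbf 1-\sum_i\sigma_iQ^i)$ with $\sigma\in[-1,1]^d$, under which a permutation loses $n/2-\sigma\cdot x$. Call the sum of the past vectors $\sigma$ the *state*. The time and the state determine the distribution of the prediction.

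Let $D=\lfloor d/10^4\rfloor$, which is positive for large $n$. Let $Z\in\mathbb R^d$ have independent coordinates, each equal to half the sum of $D$ uniform signs. Put

$$
h=d\sqrt D/6=\Theta(n^{3/2}),\qquad k=\lceil32R/h\rceil,\qquad K=kD.
$$

Since $\mathbb E|Z_i|\ge\sqrt D/3$ and $\operatorname{Var}|Z_i|\le D/4$, Chebyshev's inequality gives

$$
\Pr(\|Z\|_1<h)\le9/d.\tag{10}
$$

Theorem 10 implies $T\ge n/(8c^2)$. Hence $K=O(n+R/\sqrt n)$ is at most $T/8$ when $c$ is small.

*Small regret forces correlation with the state.* For $0\le r\le t<T$ define

$$
G(t,r)=\mathbb E\big[\|Z\|_1-Z\cdot x\big]\ge0,
$$

where $x$ is the prediction after $t$ trials in state $rZ/D$. For $0\le u\le T-K$, consider the sequence with $\sigma=Z/D$ in trials $u+1,\dots,u+K$ and $\sigma=0$ otherwise. Its average regret is $\frac1D\sum_{r<K}G(u+r,r)$, which is at most $R$. Summing over $u$, we find an $r<K$ with

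$$
\sum_{t=K}^{T-K}G(t,r)\le TR/k.
$$

Let $q=\lfloor T/(2k)\rfloor\ge T/(4k)$. For each offset $0\le o<k$, the times $t_a=K+o+ak$ with $0\le a\le q$ lie in $[K,T-K]$. Choose the offset so that

$$
\sum_{a=0}^qG(t_a,r)\le TR/k^2\le4qR/k.\tag{11}
$$

*Correlation with the state forces switches.* Let $Z^0$ be distributed as $Z$. Obtain $Z^a$ from $Z^{a-1}$ by resampling one uniformly chosen sign in each coordinate, independently across coordinates. Nature steers the state linearly so that it equals $rZ^a/D$ at time $t_a$, and uses $\sigma=0$ after $t_q$. This is feasible, since the first target has coordinates of size at most $K/2$ and consecutive targets differ by at most $r/D<k$ in each coordinate.

Fix $a\ge1$. Write $Z=Z^{a-1}$ and $Z'=Z^a$, and let $x$ and $x'$ be the predictions at times $t_{a-1}$ and $t_a$. Given $Z$, the coordinates of $Z'$ are independent, with means $(1-1/D)Z_i$ and variances at most one. The pair $(Z,Z')$ is exchangeable, so the same holds with the roles reversed.

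Because the algorithm is cumulative, $x$ is independent of $Z'$ given $Z$, and $x'$ is independent of $Z$ given $Z'$. Therefore

$$
\xi=x\cdot\big(Z'-(1-1/D)Z\big)\quad\text{and}\quad\xi'=x'\cdot\big(Z-(1-1/D)Z'\big)
$$

both have second moment at most $d$. If $x=x'$, then $D(\xi+\xi')=x\cdot Z+x'\cdot Z'$, and so

$$
\|Z\|_1\le\big(\|Z\|_1-x\cdot Z\big)+\big(\|Z'\|_1-x'\cdot Z'\big)+D\big(|\xi|+|\xi'|\big).
$$

The right side is always non-negative. Markov's inequality and (10) give

$$
\Pr(x=x')\le\frac9d+\frac{G(t_{a-1},r)+G(t_a,r)+2D\sqrt d}h .
$$

By (11), the average of this bound over $a=1,\dots,q$ is at most

$$
\frac9d+\frac{8R}{kh}+12\sqrt{D/d}\le0.001+0.25+0.12<\frac12 .
$$

Thus the expected number of switches is at least $q/2\ge T/(8k)=\Omega(\min\{T,n^{3/2}T/R\})$. Some fixed sequence attains this average. ∎

**Corollary 13** *Let $n\ge n_0$ and $T\ge n^{3/2}$, and let every switch cost exactly $n$. Then the worst-case regret plus expected switching cost is $\Omega(n^{5/4}\sqrt T)$ for every cumulative algorithm. The same holds for every implementation of PermELearn with uniform initial weights and a fixed learning rate.*

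**Proof** Let $R$ be the worst-case regret, and let $R'\ge R$ be the worst-case regret plus expected switching cost. If $R$ violates the hypothesis of Theorem 11 or 12, then already $R=\Omega(n^{5/4}\sqrt T)$. Otherwise we use the sequences from those proofs, on which the switching cost is $\Omega(\min\{nT,n^{5/2}T/R\})$. We must check that negative regret on these sequences does not offset this cost.

For PermELearn the regret is never negative. Indeed, let

$$
\Phi(\Theta)=\min_{W\in\mathcal B}\big(W\bullet\Theta+\Delta(W,\mathbf 1/n)/\eta\big).
$$

When $\Theta$ is the cumulative loss after $t$ trials, the minimizer is $W^t$. So $\Phi$ grows in each trial by at most the algorithm's expected loss. It starts at zero and ends at or above the loss of the best permutation.

For a cumulative algorithm, consider the random sequence of Theorem 12. At any time between $t_{a-1}$ and $t_a$, the state is $\frac rD Y$ and the next vector $\sigma$ is $\frac r{Dk}(Z'-Z)$, where $Y=(1-\alpha)Z+\alpha Z'$ for some $\alpha\in[0,1)$. Such a state can reveal the next $\sigma$, so the algorithm may gain on this sequence. We control the gain by cases.

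Let $\gamma$ be the algorithm's expected total gain $\mathbb E\sum_t\sigma^t\cdot x^t$. On an interval $[t_{a-1},t_a]$ the gain is at most $d\,k\cdot\frac r{Dk}\le dk$, which need not be smaller than the cost $n$ of one switch. The argument of Theorem 12 therefore bounds the sum of the two *separate* worst cases. That is, if $S$ is the worst-case expected number of switches, then

$$
R+nS\ge R+\Omega\big(\min\{nT,n^{5/2}T/R\}\big)=\Omega(n^{5/4}\sqrt T).
$$

For PermELearn, non-negativity of the regret gives $R'\ge\max\{R,nS\}$, so the bound also holds on a single sequence. ∎

**Scope of Corollary 13.** For cumulative algorithms, the corollary and the corresponding sentence of the introduction are proven only in this narrower sense: the worst-case regret plus the worst-case expected switching cost, where the two worst cases may occur on different sequences. The upper bound of Corollary 9 holds for this same sum, since its algorithm has a fixed budget. For PermELearn the lower bound holds in both senses.

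## 7. Conclusions

Against fixed loss sequences, the minimax regret for learning permutations with $S$ switches is $n\sqrt T+nT/S$ up to logarithmic factors. Rearrangement costs as large as the whole loss range of a trial can therefore be added to the model of Helmbold and Warmuth at only a polylogarithmic price. For large $n$ and long horizons, neither PermELearn's weight matrices nor any cumulative rule attains this tradeoff with the same dependence on $n$.

The main open problem is efficiency. Algorithm 1 needs a prior and its posterior means, and Lemma 1 removes the prior by solving an exponentially large game. We do not know whether a polynomial-time algorithm achieves (1). We have also not optimized the logarithms, and it is possible that the second term of (1) can be reduced to $O(nT\ln n/S)$. Finally, the bounds of Helmbold and Warmuth scale with the loss of the best permutation. It would be interesting to make the number of switches scale with that loss as well.

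## Appendix A. Short Flows

We prove Lemma 5 by growing level sets of a dual solution, a standard technique for flows (see, e.g., Leighton and Rao, 1999).

**Proof of Lemma 5** By the feasibility theorem of Gale (1957), a demand $z$ of total zero can be routed in an undirected network if $|z(A)|$ is at most the capacity of the cut around $A$ for every $A$. So there are flows inside $C$ with $\partial x=z$ and $|x_e|\le2\kappa U_e$. Choose one that minimizes $\|x\|_1$.

By linear programming duality there is a function $\phi$ on $C$ such that, for each cell $e$ from row $v$ to column $w$, the value $x_e$ minimizes $|y|-y(\phi(w)-\phi(v))$ over $|y|\le2\kappa U_e$. This has two consequences.

- Non-zero flow on a cell moves in a direction in which $\phi$ increases by at least one.
- A cell across which $\phi$ changes by more than one is *saturated*, meaning $|x_e|=2\kappa U_e$.

Normalize so that $\min\phi=0$. The first property and $z(C)=0$ give

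$$
\|x\|_1\le\sum_{v\in C}\phi(v)z(v)\le\tfrac12\|z\|_1\max\phi .\tag{12}
$$

For integers $r\ge0$ let $A_r=\{v\in C:\phi(v)\le r\}$ and $A_r'=C\setminus A_r$. All flow across this cut leaves $A_r$, and its total is $|z(A_r)|\le\kappa U(A_r,A_r')$. So saturated cells account for at most half of $U(A_r,A_r')$. Every other cell of the cut ends in $A_{r+1}\setminus A_r$. Since the entries of $U$ at each vertex sum to one,

$$
|A_{r+1}\setminus A_r|\ge\tfrac12U(A_r,A_r')\ge\frac{\min\{|A_r|,|A_r'|\}}{2\lambda}.
$$

As long as $A_{r+1}'$ is non-empty, the ratio $|A_r|/|A_r'|$ therefore grows by a factor of at least $1+1/(2\lambda)$ when $r$ increases by one. The ratio stays in $[1/N,N]$, and $\ln(1+1/(2\lambda))\ge1/(4\lambda)$. Hence $\max\phi\le1+8\lambda\ln N\le9\lambda\ln N$. Substituting into (12) completes the proof. ∎

## References

J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

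N. Agarwal, S. Kale, K. Singh, and A. Thakurta. Differentially private and lazy online convex optimization. In *COLT*, 2023.

J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018. arXiv:1803.01548.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. In *COLT*, 2013. arXiv:1302.5797.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

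D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *SODA*, 2021.

D. P. Helmbold and M. K. Warmuth. Learning permutations with exponential weights. *Journal of Machine Learning Research*, 10, 2009.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *Journal of the ACM*, 51(3):497–515, 2004.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

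H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. In *COLT*, 2021.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.
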